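# Online Facility Location in Evolving Metrics over a Fixed Infrastructure

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Online Dynamic Facility Location, $n$ clients are assigned to $m$ facilities in a metric that changes in every round. An algorithm pays a uniform opening cost per round, the connection distances, and a uniform cost for each reassignment. Fotakis, Kavouras and Zakynthinou proved a deterministic lower bound of $\Omega(m)$ on instances where the client stands still and the facilities move away. We ask how much of this hardness remains when the infrastructure is fixed, and give two tight answers. First, if only $k$ facilities may move while the clients move arbitrarily, the optimal deterministic competitive ratio is $\Theta(k+\log m)$, in the worst case over the layout of the other facilities. With stationary facilities the ratio is therefore $\Theta(\log m)$, independently of $n$, and we show that randomization improves it by at most a constant factor. Second, suppose that the metric comes from a known network whose edge lengths change arbitrarily. For every network, the optimal deterministic ratio lies between $\gamma-1$ and $4\gamma$, where $\gamma$ is the treedepth of the graph that joins two facilities when no third facility separates them.

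**Keywords:** dynamic facility location; competitive analysis; deterministic algorithms; treedepth

## 1. Introduction

Dynamic Facility Location was introduced by Eisenstat et al. [1] to model clustering when distances change and reassigning a client is costly. Fotakis, Kavouras and Zakynthinou [2] studied its online version, ODFL. They gave a randomized $O(\log m+\log n)$-competitive algorithm, and lower bounds of $\Omega(m)$ for deterministic algorithms and $\Omega(\log m)$ for randomized ones.

Both lower bounds use a star with one client at the center and a facility at each leaf. The client never moves, and the adversary pushes the leaves away one at a time. Many applications look different. Users move while servers stay in place, or travel times change while the road map does not. This suggests a question: *which parts of the metric have to evolve for the problem to be hard?* We answer it for two kinds of fixed infrastructure, namely fixed facility sites and a fixed network.

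**Model.** We are given a set $F$ of $m\ge 2$ facilities, a set $C$ of $n$ clients, an opening cost $f\ge0$ and a switching cost $g>0$. In round $t$, a metric $d_t$ on $F\cup C$ is revealed, in which distinct points may be at distance zero. The algorithm then chooses an assignment $\phi_t:C\to F$. Its total cost is

$$\sum_{t=1}^T\Big(f\,|\phi_t(C)|+\sum_{j\in C}d_t(\phi_t(j),j)+g\sum_{j\in C}\mathbb 1\{\phi_t(j)\ne\phi_{t-1}(j)\}\Big),$$

where every client pays $g$ in the first round. We call the first two terms the *service cost*.

An algorithm is $c$-competitive if $\mathrm{ALG}\le c\cdot\mathrm{OPT}+a$, where $a$ does not depend on the sequence of metrics. It is *strictly* $c$-competitive if $a=0$. Competitive ratios are taken in the worst case over $n$, $f$ and $g$. We consider two restrictions on the metrics.

* *ODFL with $k$ mobile facilities.* There is a known set $K\subseteq F$ of size $k$ such that the distances among the *stationary* facilities $X=F\setminus K$ are given by the same metric $D$ in all rounds. The clients and the facilities of $K$ move arbitrarily. The case $k=m$ is the unrestricted problem.
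* *ODFL on a network $(G,F)$.* There is a known connected graph $G$ with $F\subseteq V(G)$. Each round reveals nonnegative edge lengths and places each client at a vertex. The metric $d_t$ is the shortest-path metric.

**Related work.** Offline, the problem has a logarithmic approximation [1], which An et al. [3] improved to a constant. The online algorithm of [2] combines the regularization method of Buchbinder et al. [4] with randomized rounding, and it does not use the triangle inequality. We know of no better published bound for stationary facilities. For deterministic algorithms, we know only the bound $2m^n-1$ obtained by viewing ODFL as a metrical task system [5]. With $n=1$ and $f=0$, ODFL is exactly the uniform task system, so no deterministic ratio below $2m-1$ is possible for the unrestricted problem [5].

Several related problems keep the metric fixed but measure stability differently. Bhattacharya et al. [6] bound the amortized recourse per client insertion or deletion. Buchbinder et al. [7] are competitive with respect to the number of centers opened and closed. Coester et al. [8] pay for the distance that the centers travel and reassign clients for free.

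The closest precedent for our network result is due to Even and Smorodinsky [9]. They showed that the competitive ratio for hitting connected subgraphs of a graph online is governed by its vertex ranking number, which equals its treedepth. Their problem has no distances or switching costs. Our parameter is the treedepth of a different graph, and it can be exponentially larger.

## 2. Results

Our first result shows that a logarithmic lower bound survives when no facility moves, and that each mobile facility adds to the deterministic ratio.

**Theorem 1.** *Consider ODFL with one client, on the real line.*

*(a) There is a layout of $m$ stationary facilities on which every randomized algorithm has competitive ratio at least $\lfloor\log_2 m\rfloor/12$ against the oblivious adversary.*

*(b) With $k$ mobile facilities, every deterministic algorithm has competitive ratio at least $(k-1)/2$ in the worst case.*

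Our main result matches these bounds in every metric and for any number of clients. Throughout, we write $\Lambda=\lfloor\log_2m\rfloor+2$.

**Theorem 2.** *ODFL with $k$ mobile facilities has a deterministic, strictly $(2k+45\Lambda)$-competitive algorithm. For $k=m$, the same algorithm is strictly $2m$-competitive.*

Hence the worst-case deterministic ratio is $\Theta(k+\log m)$. For $k=O(\log m)$, Theorem 2 removes both the randomness and the $\log n$ term from the bound of [2], and no randomized algorithm is asymptotically better. For the unrestricted problem, it is within an additive $1$ of the best deterministic ratio.

Our last result holds for each network separately. A facility $v$ *separates* two other facilities if they lie in different components of $G-v$. The *inseparability graph* $H$ has vertex set $F$, and joins two facilities if no facility separates them.

The *treedepth* $\mathrm{td}$ is $0$ for the empty graph and is the maximum over the components for a disconnected graph. For a connected graph $J$, it is $1+\min_v\mathrm{td}(J-v)$. Deleting a vertex lowers the treedepth by at most one.

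**Theorem 3.** *Let $(G,F)$ be a network and let $\gamma=\mathrm{td}(H)$. ODFL on $(G,F)$ has a deterministic, strictly $4\gamma$-competitive algorithm. No deterministic algorithm has competitive ratio below $\gamma-1$, even for one client.*

For the star of [2], the graph $H$ is complete and the ratio is $\Theta(m)$. One additional facility at the center makes $\gamma=2$, so the ratio drops to at most $8$. On a path with a facility at every vertex the ratio is $\Theta(\log m)$. Closing the path into a cycle raises it to $\Theta(m)$.

The upper bounds use one reduction and two strategies for a single client.

1. **Algorithm 1 (Pricing algorithm):** It turns opening costs into prices, so that each client can search for a good facility on its own.
2. **Algorithm 2 (Ball strategy):** The client tracks the smallest ball that contains a weighted majority of the stationary facilities. A fixed map from balls to facilities keeps different clients coordinated.
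3. **Algorithm 3 (Separator strategy):** The client descends a treedepth decomposition of $H$.

**Organization.** Section 3 proves the lower bounds. Sections 4, 5 and 6 present and analyze the three algorithms in this order.

## 3. Lower Bounds

Each instance has one client and consists of arbitrarily many *blocks* of rounds. The additive constant in the competitive ratio is therefore irrelevant, and it suffices to compare costs per block.

For stationary facilities, the client approaches a random facility while waiting longer and longer at each position. This adapts the hierarchical construction used by Fotakis [10] for Online Facility Location.

**Proof of Theorem 1.** (a) Let $\ell=\lfloor\log_2m\rfloor$, $\beta=2\ell+1$, $f=1$ and $g=\beta^{\ell-1}$. For a bit string $b$ of length $s\le\ell$, let $x(b)=\sum_{u=1}^s b_u\beta^{\ell-u}$. Place a facility with label $b$ at $x(b)$ for each $b\in\{0,1\}^\ell$. Any remaining facilities are copies of the one at $0$. We use the inequality

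$$\sum_{u=s+1}^{\ell}\beta^{\ell-u}\le \frac{\beta^{\ell-s}}{2\ell}.\tag{1}$$

In each block, draw a fresh uniform $b\in\{0,1\}^\ell$. The block has steps $s=1,\dots,\ell$. In step $s$, the client stays at $x(b_1\cdots b_s)$ for $\beta^{s-1}$ rounds.

An offline solution uses facility $b$ throughout the block. It pays at most $g$ for switching and $\sum_s\beta^{s-1}\le3g/2$ for opening. By (1), its connection cost is at most $g/(2\ell)$ per step. Its total is at most $3g$.

Let $b'$ be the label of the algorithm's facility just before step $s$. It is independent of $b_s$, so $b'_s\ne b_s$ with probability $1/2$. In that case, let $u\le s$ be the first index where $b'$ and $b$ differ. By (1), the client is at distance at least $\beta^{\ell-u}/2\ge\beta^{\ell-s}/2$ from $x(b')$. During step $s$, the algorithm either switches or pays at least $\beta^{s-1}\beta^{\ell-s}/2=g/2$ for connection. (In the very first step it pays $g$ in any case.) Its expected cost per block is thus at least $\ell g/4$, which gives the ratio $\ell/12$.

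(b) This is the argument of [2], restricted to $K$. Let $k\ge2$ and $f=g/k$. Put the client at $0$ and the stationary facilities at the point $g$. In each round, the facility that the algorithm used in the previous round is at $g$, and all other mobile facilities are at $0$. The algorithm pays at least $g$ per round, whether it stays or switches. In a block of $k-1$ rounds, some mobile facility remains at $0$ throughout, and using it costs at most $g+(k-1)f\le2g$. $\square$

For networks, we use the following consequence of the definition of $H$.

> $(\ast)$ For every $v\in F$, each connected subgraph of $H-v$ lies within one component of $G-v$.

**Proof of the lower bound in Theorem 3.** We may assume $\gamma\ge2$. A block has $\gamma-1$ rounds and starts with $S=F$. In each round, let $v$ be the facility that the algorithm used in the previous round, or any facility if there was no previous round. Replace $S$ by the vertex set of a component of $H[S]-v$ of maximum treedepth. This lowers $\mathrm{td}(H[S])$ by at most one, so $S$ stays nonempty during the block.

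By $(\ast)$, the new set $S$ lies in one component $Q$ of $G-v$. Give length $0$ to the edges inside $Q$ and length $g$ to all other edges, and place the client in $Q$. The client is at distance at least $g$ from $v$, so the algorithm pays at least $g$ in this round.

The sets $S$ are nested, so any facility of the last one is at distance $0$ from the client throughout the block. The ratio is therefore at least $(\gamma-1)g/(g+(\gamma-1)f)$, which tends to $\gamma-1$ as $f/g\to0$. $\square$

## 4. The Pricing Algorithm

Clients interact only through the opening costs. This interaction matters, because clients that choose independently may open many facilities where one would suffice. In this section, we give a condition under which independent choices are safe.

As is common for task systems [5,8], we simulate the rounds in continuous time. Round $t$ is the interval $[t-1,t)$, and $d_\tau=d_t$ for $\tau$ in this interval. Each client follows a *strategy*, which divides its time into *phases* and each phase into *stages*. During a stage, the client sits at one facility $v$ and holds a *territory* $B\subseteq F$, which need not contain $v$.

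If client $j$ sits at $v$ and there are $n_v(\tau)$ clients at $v$ in total, then its *share* is $s_\tau(j)=f/n_v(\tau)$. The client's *bill* is $g$ for each stage that it starts, plus the integral of $d_\tau(v,j)+s_\tau(j)$.

A strategy also specifies a number $L_i\ge1$ for each facility $i$. The *price* and the *priced distance* of facility $i$ for a client $j$ with territory $B$ are

$$e_\tau(i,j)=\mathbb 1\{i\in B\}\,\frac{s_\tau(j)}{L_i},\qquad \hat d_\tau(i,j)=d_\tau(i,j)+e_\tau(i,j).$$

The prices play the role of the dual variables $e_{ij}^t$ in [2], but here they are set explicitly.

**Definition 1.** A strategy is *$R$-good* if the following conditions hold, however the other clients behave.

* **(A)** For each $i\in F$, at most $L_i$ distinct facilities $v$ occur among all pairs $(v,B)$ with $i\in B$ that the strategy can use.
* **(B)** For each finished phase $I$ and each $i\in F$, we have $\int_I\hat d_\tau(i,j)\,d\tau\ge g$.
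* **(C)** The bill of each phase, finished or not, is at most $Rg$.

---

**Algorithm 1** The pricing algorithm

**At each round $t$:**

1. Receive $d_t$ and continue the simulation of all clients over $[t-1,t)$.
2. Among the assignments that occur in this interval, output one of minimum service cost. This choice does not affect the simulation.

---

By (C), a phase has at most $R$ stages. By (B), a finished phase inside round $t$ lasts at least $g/(f+\max d_t)$. Each round therefore contains finitely many stages, and the algorithm is well defined.

**Lemma 1.** *With an $R$-good strategy, Algorithm 1 is strictly $R$-competitive.*

**Proof.** Let $N_j$ be the number of phases that client $j$ finishes by time $T$.

We first bound the algorithm's cost. At any moment, the shares sum to $f$ times the number of occupied facilities. The service cost of the output in round $t$ is at most the average over $[t-1,t)$, so it is covered by the integrals in the bills. The outputs form a subsequence of the simulated assignments, so each client switches at most once per stage. By (C),

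$$\mathrm{ALG}\le Rg\sum_{j}(N_j+1).\tag{2}$$

We now bound the optimum. The shares of the clients at one facility sum to $f$. By (A), it follows that $\sum_je_\tau(i,j)\le f$ for all $i$ and $\tau$. Let $\phi^*_\tau$ be the optimal assignment for the round containing $\tau$. Then

$$f\,|\phi^*_\tau(C)|\ \ge\sum_{i\in\phi^*_\tau(C)}\sum_j e_\tau(i,j)\ \ge\ \sum_je_\tau(\phi^*_\tau(j),j).$$

Let $\sigma_j$ be the number of switches of $j$ in the optimal solution after time $0$. We obtain

$$\mathrm{OPT}\ge\sum_j\Big(g+g\sigma_j+\int_0^T\hat d_\tau(\phi^*_\tau(j),j)\,d\tau\Big).$$

Consider a finished phase of $j$. Either $\phi^*_\tau(j)$ changes in its interior, or by (B) the phase contributes at least $g$ to the integral. Thus $\mathrm{OPT}\ge g\sum_j(N_j+1)$. Together with (2), this proves the lemma. $\square$

## 5. The Ball Strategy

In this section, we prove Theorem 2. Assume for now that $X\ne\emptyset$. For $z\in X$ and $r\ge0$, let $B(z,r)=\{p\in X:D(z,p)\le r\}$.

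The territories will be balls, so condition (A) asks that the balls through any given point be mapped to few facilities. For a single radius, such maps are known as sparse partitions or consistent hashing [11,12]. We need one map for all radii at once, with no dependence on the aspect ratio of $D$.

We obtain it by combining two known ideas. The first is the sampling hierarchy of Thorup and Zwick [13], which was derandomized in [14]. The second is the selection of centers by shifted distances, as in Miller et al. [15].

**Lemma 2.** *There is a map $h:X\times[0,\infty)\to X$, computable deterministically in polynomial time, such that for every $p\in X$:*

*(i) if $p\in B(z,r)$, then $D(p,h(z,r))\le(2\Lambda-1)r$;*

*(ii) the set $\{h(z,r):p\in B(z,r)\}$, taken over all centers and all radii, has at most $4\Lambda$ elements.*

**Proof.** For each $p\in X$, fix a list of $X$ in nondecreasing order of distance from $p$. We construct sets $X=X_0\supseteq X_1\supseteq\dots\supseteq X_\Lambda$. Let $Y_s(p)$ be the number of points of $X_s$ that precede every point of $X_{s+1}$ in the list of $p$. Define

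$$\Psi_s=4^s|X_s|+\sum_{p\in X}(3/2)^{Y_0(p)+\dots+Y_{s-1}(p)}.$$

Given $X_0,\dots,X_s$, suppose that each point of $X_s$ is put in $X_{s+1}$ independently with probability $1/2$. Then $Y_s(p)$ is a truncated geometric variable, so

$$\mathbb E\big[(3/2)^{Y_s(p)}\big]\le\sum_{a\ge0}2^{-a-1}(3/2)^a=2.$$

Also $\mathbb E|X_{s+1}|=|X_s|/2$. Hence $\mathbb E[\Psi_{s+1}]\le2\Psi_s$. After any partial choice of $X_{s+1}$, the conditional expectation of $\Psi_{s+1}$ is an explicit sum of $O(m^2)$ terms. The method of conditional expectations therefore finds a set $X_{s+1}$ with $\Psi_{s+1}\le2\Psi_s$ in polynomial time.

Since $\Psi_0\le2m<2^\Lambda$, we end with $\Psi_\Lambda<4^\Lambda$. As $(3/2)^4>4$, this gives

$$X_\Lambda=\emptyset\qquad\text{and}\qquad\sum_{s<\Lambda}Y_s(p)\le4\Lambda\quad\text{for all }p\in X.\tag{3}$$

The *rank* of $v\in X$ is $\rho(v)=\max\{s:v\in X_s\}\le\Lambda-1$. Let $h(z,r)$ be a point $v\in X$ that minimizes

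$$D(z,v)-2r\rho(v).$$

Ties are broken in favor of larger rank, and then by a fixed order.

Let $v=h(z,r)$ and $p\in B(z,r)$. Comparing $v$ with $z$ itself gives $D(z,v)\le2r\rho(v)\le2r(\Lambda-1)$. Adding $D(p,z)\le r$ proves (i).

For (ii), let $s=\rho(v)$, and suppose that some $u\in X_{s+1}$ has $D(p,u)\le D(p,v)$. Then

$$D(z,u)\le r+D(p,u)\le r+D(p,v)\le D(z,v)+2r.$$

Since $\rho(u)\ge\rho(v)+1$, the point $u$ is also a minimizer and has larger rank. This contradicts the choice of $v$. So $v$ is one of the $Y_s(p)$ points of $X_s$ that precede all of $X_{s+1}$ in the list of $p$. These points do not depend on $z$ or $r$, and (ii) follows from (3). $\square$

In each phase, the client first tries the mobile facilities one by one. It then applies a weighted majority rule [16] to the stationary ones. The map $h$ loses a factor $O(\Lambda)$ in both distance and price. We compensate by penalizing a facility as soon as it accumulates cost $g/\Lambda$. The two losses are then no larger than a constant times the switching cost, which each stage pays anyway.

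---

**Algorithm 2** The ball strategy (one phase of client $j$)

**Parameters:** $\theta=g/\Lambda$; $L_i=1$ for $i\in K$; $L_i=4\Lambda$ for $i\in X$.

In each stage, $a_i$ denotes the integral of $\hat d_\tau(i,j)$ since the start of that stage.

1. For each $v\in K$ in turn, sit at $v$ with territory $\{v\}$ until $a_v=g$.
2. If $X\neq\emptyset$, set $w_i=1$ for all $i\in X$ and run $5\Lambda$ stages as follows.
   * Let $W=w(X)$. Choose $z\in X$ and $r\ge0$ with $w(B(z,r))>W/2$ and $r$ as small as possible.
   * Sit at $h(z,r)$ with territory $B(z,r)$.
   * End the stage at the first moment when $Z=\{i\in X:a_i\ge\theta\}$ has weight at least $W/2$. Halve $w_i$ for every $i\in Z$.

---

The next lemma is where stationarity is used. Two facilities that remain at distance $r$ cannot both stay cheap for longer than about $\theta/r$.

**Lemma 3.** *The bill of each stage in Step 2 is at most $9g$.*

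**Proof.** Let $B=B(z,r)$ and $v=h(z,r)$. Let $I$ be the interval from the start of the stage to any moment strictly before its end. By continuity, it suffices to bound the bill over $I$.

At that moment, the set $U=\{i\in X:a_i<\theta\}$ has weight greater than $W/2$. So does $B$, and hence there is a facility $p\in U\cap B$.

*Opening cost.* Since $p$ is in the territory,

$$\int_Is_\tau(j)\,d\tau=4\Lambda\int_Ie_\tau(p,j)\,d\tau\le4\Lambda\theta=4g.$$

*Connection cost.* Let $q$ be a point of $U$ farthest from $p$. The ball $B(p,D(p,q))$ contains $U$, so it has weight greater than $W/2$. The minimality of $r$ gives $D(p,q)\ge r$. By the triangle inequality in each $d_\tau$,

$$|I|\,r\le\int_I d_\tau(p,q)\,d\tau\le\int_I\big(d_\tau(p,j)+d_\tau(q,j)\big)\,d\tau\le2\theta.\tag{4}$$

By Lemma 2(i) and (4),

$$\int_Id_\tau(v,j)\,d\tau\le\int_Id_\tau(p,j)\,d\tau+|I|(2\Lambda-1)r\le\theta+2(2\Lambda-1)\theta\le4g.\tag{5}$$

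*Switching cost.* The stage pays $g$ once. $\square$

**Proof of Theorem 2.** We verify Definition 1 and apply Lemma 1.

For (A), a facility $i\in K$ belongs only to the territory $\{i\}$, which is used with $v=i$. For $i\in X$, the condition is Lemma 2(ii).

For (B), each $i\in K$ accumulates priced distance $g$ during its own stage. Each stage of Step 2 multiplies the total weight by at most $3/4$. Since $(3/4)^5<1/4$, the final total weight is at most $m\,4^{-\Lambda}<2^{-\Lambda}$. Every $i\in X$ has therefore been halved at least $\Lambda$ times, and it has accumulated at least $\Lambda\theta=g$.

For (C), in a stage of Step 1 we have $\hat d_\tau(v,j)=d_\tau(v,j)+s_\tau(j)$, so the bill is at most $2g$. By Lemma 3, a phase costs at most $(2k+45\Lambda)g$. If $k=m$, Step 2 is absent and a phase costs at most $2mg$. $\square$

We conclude this section with three extensions.

**Unknown mobile facilities.** Suppose that $K$ and $k$ are not given. Start with $K'=\emptyset$. Whenever two facilities outside $K'$ have a distance different from that in round 1, add both to $K'$. In each round in which $K'$ grows, restart the algorithm with mobile set $K'$.

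The added pairs are disjoint and each meets $K$, so $|K'|\le2k$ and there are at most $k$ restarts. The optima of the resulting segments sum to at most $\mathrm{OPT}+kng$. Hence $\mathrm{ALG}\le(4k+45\Lambda)(\mathrm{OPT}+kng)$, and the ratio remains $O(k+\log m)$.

**Approximately stationary facilities.** Suppose only that $D\le d_t\le\lambda D$ on $X$, for a known metric $D$. Inequality (4) still holds, and the bound in (5) becomes $4\lambda g$. The ratio is then $O(k+\lambda\log m)$.

**Running time.** A round may contain many phases if distances are much larger than $g$. To prevent this, a client that finishes a phase can leave the simulation until the next round, with zero share and zero prices. The clients that leave are served in that round by a 3-approximation for static metric Facility Location [17].

This adds at most three times the optimal service cost of the round, and one switch per finished phase. The rest of the proof of Lemma 1 is unchanged, so the ratio grows by at most $4$. Each round now has $O(n(k+\log m))$ stages and takes polynomially many arithmetic operations.

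## 6. The Separator Strategy

In this section, we prove the upper bound of Theorem 3. Distances between facilities now carry no lasting information, so we rely on separation instead. If every path from the client to a facility $i$ passes through $v$, then $i$ is at least as far away as $v$, whatever the edge lengths are. We first relate separation in $H$ to separation in $G$.

**Lemma 4.** *The graph $H$ is connected. Moreover, if $H[S]$ is connected and $v\in S$, then the components of $H[S]-v$ are exactly the nonempty sets $S\cap Q$, where $Q$ is a component of $G-v$.*

**Proof.** Let $u\ne w$ be facilities and let $P$ be a simple path from $u$ to $w$ in $G$. Every facility that separates $u$ from $w$ lies on $P$. List $u$, these facilities, and $w$ in their order along $P$, as $u=z_0,z_1,\dots,z_r=w$.

Suppose that a facility $z$ separates $z_a$ from $z_{a+1}$. Then $z$ lies on $P$ strictly between them. The parts of $P$ from $u$ to $z_a$ and from $z_{a+1}$ to $w$ avoid $z$, so $z$ also separates $u$ from $w$. This contradicts the fact that $z_a$ and $z_{a+1}$ are consecutive in the list. Hence $z_0,\dots,z_r$ is a path in $H$, and $H$ is connected.

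Now let $u,w\in S\cap Q$ and choose $P$ inside $Q$. By $(\ast)$, each inner vertex $z_a$ lies on every path from $u$ to $w$ in $H$. One such path lies in $H[S]$, so $z_a\in S$. Thus $S\cap Q$ is connected in $H$. By $(\ast)$ again, no edge of $H$ joins two of these sets. $\square$

For each nonempty $S$ with $H[S]$ connected, fix a *pivot* $v(S)\in S$ such that $\mathrm{td}(H[S]-v(S))=\mathrm{td}(H[S])-1$. All clients use the same pivots. We make no claim about the time needed to compute them.

---

**Algorithm 3** The separator strategy (one phase of client $j$)

**Parameters:** $L_i=\gamma$ for all $i\in F$. **Initialization:** $S=F$.

1. Sit at $v=v(S)$ with territory $S$ until the connection cost of this stage reaches $2g$.
2. If more than $g$ of this cost was incurred while the client was in one component $Q$ of $G-v$, and $S\cap Q\ne\emptyset$, set $S\leftarrow S\cap Q$ and return to Step 1. Otherwise, end the phase.
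3. At any moment, end the phase if the integral of $s_\tau(j)$ over the phase reaches $\gamma g$.

---

**Proof of the upper bound in Theorem 3.** At most one component qualifies in Step 2. By Lemma 4, each new territory is a component of $H[S]-v(S)$. It is therefore connected, and its treedepth is smaller than that of $H[S]$. We verify Definition 1 with $R=4\gamma$.

For (A), the possible territories form a rooted tree with at most $\gamma$ levels, in which siblings are disjoint. Each facility belongs to at most $\gamma$ territories, and each territory determines its pivot.

For (B), consider a stage that reaches Step 2, and a facility $i\in S$ that does not pass to a next territory. If $i=v$, it has accumulated distance $2g$. Otherwise, let $Q_i$ be the component of $G-v$ containing $i$. At most $g$ of the stage's connection cost was incurred while the client was in $Q_i$. At all other moments, every path from the client to $i$ passes through $v$, so $d_\tau(i,j)\ge d_\tau(v,j)$. Hence $i$ has accumulated distance at least $g$.

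This proves (B) for phases that end in Step 2. If a phase ends in Step 3, it covers all facilities outside the current territory. Those in the current territory belonged to every territory of the phase, so each has accumulated price $\gamma g/\gamma=g$.

For (C), a phase has at most $\gamma$ stages. Each costs $g$ for switching and at most $2g$ for connection, and the shares of the phase total at most $\gamma g$. The bill is at most $4\gamma g$, and Lemma 1 completes the proof. $\square$

## 7. Discussion

The linear deterministic lower bound for ODFL requires mobile facilities. Moving clients alone force only a logarithmic ratio, however many of them there are, and each mobile facility adds a constant. When every edge length may change, the deterministic ratio is determined up to a constant factor by how the facilities separate one another in the network.

Theorem 3 is tight for each network, whereas Theorem 2 is tight only in the worst case over layouts. It would be interesting to determine the ratio for each fixed metric $D$, and the randomized ratio for each network. We also do not know whether the term $\lambda\log m$ for approximately stationary facilities can be improved to $\lambda+\log m$.
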